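# Inference for Changes in Partial Coherence Networks of High-Dimensional Time Series with Unknown Channel Gains

Claude

*Autonomous unpublished manuscript*

**Abstract.** Direct methods for spectral differential networks assume that two inverse spectral densities differ in few entries. A change in the gains of the recording channels destroys this sparsity, although it leaves every partial coherency intact. We ask what can be learned when only the change in partial coherency is sparse, the gains are unknown, and both networks are dense. We construct an asymptotically Normal estimator of a calibrated difference that has the same support as this change. If $m$ nodes are affected, the series have length $T$, and their dimension satisfies $\log p=T^{o(1)}$, its error is $T^{-1/2}+m/T$ up to a factor $T^{o(1)}$. This rate is optimal up to such a factor. The estimator conditions both series on one common set of channels, found by a multiscale forward selection. We also show that, once $p\ge T^{1+\varepsilon}$, no procedure can estimate the size of the change consistently, or tell whether an edge appeared or vanished. If channels may reverse polarity, the deletion of an edge cannot even be detected. All three tasks are solvable when $p\le T^{1-\varepsilon}$.

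## 1 Introduction

The partial coherency of two components of a time series measures their association at a given frequency after the linear effects of all other components have been removed (Dahlhaus, 2000). Up to sign, it is an entry of the inverse spectral density rescaled to have unit diagonal. In electrophysiology, one often wants to know which of these associations differ between two recording sessions.

A sparse difference of two precision matrices can be estimated without estimating either one (Zhao et al., 2014; Yuan et al., 2017). Hellstern et al. (2025) extended this approach to inverse spectral densities $\Omega_1,\Omega_2$, and Hellstern et al. (2026) obtained confidence intervals for the entries of $\Omega_1-\Omega_2$ by de-biasing. At their recommended window size, and up to logarithms, the intervals have length $T^{-1/4}$ and require sparsity $o(T^{1/4})$. The requirement applies both to the difference and to a column of an inverse Hessian, so it restricts the individual networks. Those authors ask whether such a restriction can be avoided.

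There is a prior question about the parameter itself. Suppose that channel $k$ is multiplied by $g_k>0$ in the second session, as may happen when electrodes are reapplied, and that nothing else changes. Every partial coherency stays the same, yet
$$(\Omega_1-\Omega_2)_{ij}=\Omega_{1,ij}\{1-(g_ig_j)^{-1}\}$$
is in general as dense as the network. Standardizing each channel by its power is no remedy, because in a dense network one changed edge can alter the power of every channel. *Can a sparse change in the partial coherencies themselves be learned directly?*

Liu (2017) tests differences of partial correlations between sparse Gaussian graphical models. Krampe and Paparoditis (2022) and Deb et al. (2026) develop one-sample inference for partial coherences and inverse spectral densities. These methods estimate each network, including the $p$ diagonal entries needed for rescaling. For dense networks with $p\gg T$, that route is closed. We know of no earlier work on the question in this setting.

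Our answer has two parts. Theorems 1–3 show that the changed edges can be found and tested at a nearly parametric rate, with no sparsity in either network. Normal inference is valid with up to $T^{1/2-\varepsilon}$ affected nodes, and the exponent $1/2$ cannot be improved. When the diagonals of $\Omega_1$ and $\Omega_2$ agree, our parameter is that of Hellstern et al. (2026). In that case, under a directional form of their dependence condition, we improve both of their exponents from $1/4$ to $1/2$ and remove the Hessian condition. Theorem 4 then shows that several natural follow-up questions about a changed edge cannot be answered by any method when $p\ge T^{1+\varepsilon}$.

We use several existing ideas. Conditioning on the variables responsible for a difference appears in Wang et al. (2018) and Djordjilović and Chiogna (2018). Pooling the controls from several regressions is the double selection principle of Belloni et al. (2014). Our selection analysis combines the eigenvalue bounds for forward regression of Das and Kempe (2011) with a pigeonhole argument familiar from correlation rounding (Raghavendra and Tan, 2012). Its new feature is a multiscale schedule that needs only $T^{o(1)}$ rounds of fresh data. The closest precursor of Theorem 4 is the impossibility of estimating explained variance under an unknown design covariance (Verzelen and Gassiat, 2018; see also Kong and Valiant, 2018). From that work we take the idea of hiding a functional behind matching low-order moments.

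Section 2 states the problem, Section 3 the procedure, and Section 4 the theory. Section 5 discusses limitations. Proofs are in the appendix.

**Notation.** We write $\dagger$ for conjugate transpose, $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_{L_q}$ for the $L_q$ norm. The $e_k$ are standard basis vectors, and $\Pi_V$ is the coordinate projection onto $V\subseteq[p]$. In the upper bounds, constants $C$ and those implied by $\lesssim$ and $O(\cdot)$ depend only on the frequency and on the constants of Assumption 2.

## 2 Problem

We observe $X_{l,1},\dots,X_{l,T}\in\mathbb R^p$, $l=1,2$, from two independent, centered, stationary processes with autocovariances $\Gamma_l(h)$. Fix $\omega\in(0,\pi)$ and put
$$F_l=\frac1{2\pi}\sum_h e^{-\imath\omega h}\Gamma_l(h),\qquad \Omega_l=F_l^{-1},\qquad R_{l,ij}=\frac{\Omega_{l,ij}}{\sqrt{\Omega_{l,ii}\Omega_{l,jj}}}.$$
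The partial coherency is $-R_{l,ij}$, and the partial coherence is its modulus.

**Assumption 1.** $R_1-R_2$ vanishes outside $U\times U$ for an unknown set $U$ with $|U|\le m$.

If $s$ edges change, this holds with $m=2s$. Let $D$ be diagonal with $D_{kk}=(\Omega_{1,kk}/\Omega_{2,kk})^{1/2}$. Our target is the *calibrated difference*
$$\Theta=\Omega_1-D\Omega_2D,\qquad \Theta_{ij}=\sqrt{\Omega_{1,ii}\Omega_{1,jj}}\,(R_{1,ij}-R_{2,ij}).$$
It expresses the change in the units of the first session and does not depend on the gains of the second. Its support and the complex arguments of its entries are those of $R_1-R_2$.

## 3 Method

### 3.1 Direct difference estimation by common conditioning

Fix $I=\{i,j\}$ with $i\ne j$, and let $\mathbf e=[e_i\ e_j]$. For $V\supseteq I$, define the $2\times2$ matrix
$$A_l(V)=\{(F_{l,VV})^{-1}\}_{II}.$$
For positive definite $2\times2$ matrices, put
$$\sigma(A)=\sqrt{A_{11}A_{22}},\qquad r(A)=A_{12}/\sigma(A),\qquad \phi(A_1,A_2)=\sigma(A_1)\{r(A_1)-r(A_2)\}.$$

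**Lemma 1.** *Under Assumption 1, $\Theta_{ij}=\phi\{A_1(V),A_2(V)\}$ for every $V\supseteq U\cup I$.*

Both factors of $\phi$ depend on $V$, but their product does not. We will not try to find $U$. We look instead for a set $\hat V$ such that adding *any* few channels barely changes $A_1$ or $A_2$. Such a set is as good as $\hat V\cup U$.

### 3.2 The inference procedure

Let $\Lambda=\log(pT)$, $B=\lceil\Lambda^2\rceil$ and $N=\lfloor T/(3B)\rfloor$. Cut each series into $N$ blocks, each consisting of three windows of length $B$. In block $b$ of series $l$, discard the first window. Let $Z$ and $Z'$ be the sums $(2\pi B)^{-1/2}\sum_te^{-\imath\omega t}X_{l,t}$ over the other two, and set
$$S_{l,b}=\tfrac12(ZZ^\dagger+Z'Z'^\dagger)+ZZ'^\dagger+Z'Z^\dagger .$$
This is a block version of the flat-top estimator of Politis and Romano (1995). Define
$$L=\lceil\sqrt{\log N}\rceil,\qquad K=\lfloor(N/\Lambda^2)^{1/(L+4)}\rfloor,\qquad J=\lceil\log^3N\rceil,\qquad \tau=1/\log N,$$
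$$M=LK(J+1)+2J,\qquad n=\lfloor N/(2M)\rfloor,\qquad N_0=N-Mn.$$
The first $Mn$ blocks form $M$ consecutive batches of size $n$. The symbol $\hat F_l^{\rm new}$ denotes the average of $S_{l,b}$ over the next unused batch; the two series advance together. Let $\bar F_l$ be the average over the last $N_0$ blocks.

**Algorithm 1.**

*Subroutine* Solve$(V)$. Starting from $Y_l=0\in\mathbb C^{p\times2}$, repeat $J$ times
$$Y_l\leftarrow Y_l+\tau\,\Pi_V(\mathbf e-\hat F^{\rm new}_lY_l),\qquad l=1,2.$$

1. Set $V_0=I$. For each level $\ell=1,\dots,L$, put $d_\ell=K^{L-\ell}$ and $V^1=V_{\ell-1}$. For $t=1,\dots,K$:
   - Compute $(Y_1,Y_2)=$ Solve$(V^t)$ and the scores $\hat s_k=\{\sum_l\|e_k^\top(\mathbf e-\hat F_l^{\rm new}Y_l)\|^2\}^{1/2}$, $k\in[p]$.
   - Let $W^t$ index the $\min(d_\ell,p)$ largest scores. Put $z_t=\sum_{k\in W^t}\hat s_k^2$ and $V^{t+1}=V^t\cup W^t$.

   End the level by setting $V_\ell=V^{t_*}$, where $t_*$ minimizes $z_t$.
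2. Put $\hat V=V_L$. Run Solve$(\hat V)$ twice, obtaining first $\hat Y_l$ and then $\check Y_l$.
3. Let $\hat A_l$ be the Hermitian part of $\hat Y_l^\dagger\mathbf e+\mathbf e^\top\check Y_l-\hat Y_l^\dagger\bar F_l\check Y_l$.

*Output* $\hat\Theta_{ij}=\phi(\hat A_1,\hat A_2)$, or zero if either matrix is not positive definite.

The two separate fits in Step 2 are a form of double cross-fitting (Newey and Robins, 2018).

To estimate the covariance, write $r_l=r(A_l)$ and define
$$P_l=\begin{pmatrix}1&r_l\\\bar r_l&1\end{pmatrix},\qquad Q_1=\frac12\begin{pmatrix}-\Re r_2&1\\1&-\Re r_2\end{pmatrix},\qquad Q_2=\frac12\begin{pmatrix}-\Im r_2&\imath\\-\imath&-\Im r_2\end{pmatrix},$$
$$\Psi_{ab}(A_1,A_2)=\frac52\,\sigma(A_1)^2\sum_{l=1}^2\operatorname{tr}(Q_aP_lQ_bP_l),\qquad a,b\in\{1,2\}.$$
Let $\hat\Psi=\Psi(\hat A_1,\hat A_2)$, and identify $\mathbb C$ with $\mathbb R^2$. We test $R_{1,ij}=R_{2,ij}$ by comparing $N_0\hat\Theta_{ij}^\top\hat\Psi^{-1}\hat\Theta_{ij}$ with a $\chi^2_2$ quantile.

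### 3.3 Computational considerations

Each $S_{l,b}$ has rank at most two and multiplies a bounded number of vectors. Given the Fourier sums, one edge therefore costs $O(Np)$ operations, and no $p\times p$ matrix is formed. The procedure depends on neither $m$ nor the constants in the assumptions.

## 4 Theoretical Results

### 4.1 Geometry of multiscale selection

Let $Y_l(V)$ be the $p\times2$ matrix supported on the rows in $V$ that solves $\Pi_V\{\mathbf e-F_lY_l(V)\}=0$. The population scores are
$$s_k(V)=\Big[\sum_l\|e_k^\top\{\mathbf e-F_lY_l(V)\}\|^2\Big]^{1/2}.$$
Our first result is deterministic and involves no sparsity.

**Lemma 2.** *Suppose that the eigenvalues of $F_1,F_2$ lie in $[1/\kappa,\kappa]$ and that every score computed in Step 1 is within $\eta$ of its population value. Then, for all $W\subseteq[p]$ and $l=1,2$,*
$$\|A_l(\hat V\cup W)-A_l(\hat V)\|\le4\kappa^3(4\kappa^2)^L(K^{-L}+\eta^2)\,|W|.$$

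For selection one channel at a time, the pigeonhole argument needs $K^L$ rounds to reach accuracy $K^{-L}$. That would leave almost no fresh data for each round. The multiscale schedule uses $KL$ rounds and loses a constant factor per level.

### 4.2 Inference under weak functional dependence

We use the framework of Wu (2005). Let $X_{l,t}=g_l(\epsilon_{l,t},\epsilon_{l,t-1},\dots)$ for two independent i.i.d. sequences. Let $X^*_{l,h}$ be $X_{l,h}$ with $\epsilon_{l,0}$ replaced by an independent copy.

**Assumption 2.** There are constants $\kappa\ge1$, $\alpha\ge0$ and $\rho\in(0,1)$ such that the eigenvalues of $F_1,F_2$ lie in $[1/\kappa,\kappa]$, $\Lambda^{4\alpha+7}\le T$, and
$$\sup_{\|u\|=1}\|u^\top(X_{l,h}-X^*_{l,h})\|_{L_q}\le\kappa q^\alpha\rho^h\qquad(q\ge2,\ h\ge0).$$

This allows nonlinear and non-Gaussian processes. It covers any VAR(1) model with standard Normal noise whose transition matrix, however dense, has norm at most $\rho$. Hellstern et al. (2026) impose geometric decay only along coordinates, and their constants depend on $\ell_1$ norms of projection vectors instead.

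**Theorem 1.** *Under Assumption 2, there is a constant $C$ such that the following holds with $\beta=\Lambda^2e^{C\sqrt{\log N}}/N$. For $T$ large, with probability at least $1-(pT)^{-1}$,*
$$\|\hat A_l-A_l(\hat V)\|\lesssim\sqrt{\Lambda/N},\qquad \|A_l(\hat V\cup W)-A_l(\hat V)\|\le\beta|W|,$$
*simultaneously for all pairs $i\neq j$, both $l$, and all $W\subseteq[p]$.*

Taking $W=U$ leads to our main positive result.

**Theorem 2.** *Suppose that Assumptions 1 and 2 hold.*

*(i) For $T$ large, with probability at least $1-(pT)^{-1}$,*
$$\max_{i\ne j}|\hat\Theta_{ij}-\Theta_{ij}|\lesssim\sqrt{\frac{\Lambda^3}{T}}+\frac{m\Lambda^4e^{C\sqrt{\log T}}}{T}.$$

*(ii) Along any sequence of models and pairs $(i,j)$ with $T\to\infty$ and $m\beta\sqrt N\to0$,*
$$\sqrt{N_0}\,\hat\Psi^{-1/2}(\hat\Theta_{ij}-\Theta_{ij})\xrightarrow{d}\mathcal N(0,\mathbf I_2).$$

Since $|\Theta_{ij}|\ge|R_{1,ij}-R_{2,ij}|/\kappa$, the following is immediate.

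**Corollary 1.** *Suppose also that $\log p=T^{o(1)}$ and $m\le T^{1/2-\varepsilon}$ for a fixed $\varepsilon>0$. Then the test of Section 3.2 has asymptotically exact level. With probability tending to one, the set $\{(i,j):|\hat\Theta_{ij}|>\Lambda^2/\sqrt T\}$ contains no unchanged edge and contains every edge with $|R_{1,ij}-R_{2,ij}|\ge2\kappa\Lambda^2/\sqrt T$.*

### 4.3 Optimality of the rate

Let $\mathcal W$ be the class of pairs of independent Gaussian white noises for which $\operatorname{Cov}(X_{l,t})^{-1}$ has eigenvalues in $[1/2,15]$. These satisfy the eigenvalue and dependence conditions of Assumption 2 with absolute constants.

**Theorem 3.** *There is an absolute $c>0$ such that, for $p$ large and $3\le m\le p^{1/3}$, every estimator $\hat\theta$ satisfies*
$$\sup\ \mathbb P\Big\{|\hat\theta-\Theta_{12}|\ge c\min\Big(1,\frac1{\sqrt T}+\frac{m\log p}T\Big)\Big\}\ge\frac14,$$
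*where the supremum is over the members of $\mathcal W$ that satisfy Assumption 1.*

The proof is a standard sparse mixture argument of the kind used by Ren et al. (2015). In this range of $m$, Theorem 2(i) is thus optimal up to a factor $T^{o(1)}$ whenever $\log p=T^{o(1)}$.

### 4.4 What cannot be learned about a changed edge

Call a pair a *$c$-deletion* if $|R_{1,12}|\ge c$ and $\Omega_2$ is obtained from $\Omega_1$ by setting the entries $(1,2)$ and $(2,1)$ to zero. Call it a *$c$-insertion* if the same holds with the two sessions exchanged. Two hypotheses are *indistinguishable* if the smallest achievable sum of worst-case type I and type II errors tends to one.

**Theorem 4.** *For every $\varepsilon>0$ there is $c>0$ such that the following statements hold within $\mathcal W$, as $T\to\infty$ with $p\ge T^{1+\varepsilon}$.*

*(i) Every estimator of $R_{1,12}-R_{2,12}$ errs by at least $c$ with worst-case probability at least $1/2-o(1)$. This holds even if $\Omega_1-\Omega_2$ is known and is supported on the edge $(1,2)$.*

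*(ii) A $c$-deletion is indistinguishable from a $c$-insertion.*

*(iii) The hypothesis $F_1=F_2$ is indistinguishable from a $c$-deletion followed by multiplication of an unknown set of channels by $-1$ in the second session.*

The exponent of $T$ is sharp. If $p\le T^{1-\varepsilon}$, Theorem 1 with $W=[p]$ shows that $r(\hat A_l)$ is consistent for $R_{l,ij}$, which solves all three problems.

Part (iii) also explains why Assumption 1 concerns the complex coherencies. Under its alternative, the moduli $|R_{1,ij}|$ and $|R_{2,ij}|$ differ at a single edge. Sparsity of the change in moduli is therefore not enough even for detection.

The proof constructs two groups of channels whose data look independent, although one pair across the groups has a partial correlation bounded away from zero. The dependence passes along a path of hidden directions. Each step along the path reduces its visible effect by a factor of order $\sqrt{T/p}$, but reduces the partial correlation by only a constant factor.

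## 5 Discussion

Unknown gains and unknown phases play very different roles in dense networks. The $p$ unknown gains cost at most a factor $T^{o(1)}$, even when $p$ exceeds every power of $T$. Unknown phases, already in the form of polarities, can hide a change of constant size when $p=T^{1+\varepsilon}$. Theorem 4(ii) involves no recalibration, so it applies equally to direct estimators of $\Omega_1-\Omega_2$. A claim that a connection strengthened or weakened requires assumptions beyond sparsity of the difference.

Our tuning is chosen for the proofs, and we make no claim about performance at moderate $T$. We do not know whether the factor $e^{C\sqrt{\log T}}$ is necessary. The behavior of the problems in Theorem 4 within the window $p=T^{1+o(1)}$ also remains open.

# Appendix

## A Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* The block inversion formula gives
$$(F_{l,VV})^{-1}=\Omega_{l,VV}-\Omega_{l,VV^c}(\Omega_{l,V^cV^c})^{-1}\Omega_{l,V^cV}.$$
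The matrices $\Omega_1$ and $D\Omega_2D$ agree outside $V\times V$, so their subtracted terms coincide. Hence
$$A_1(V)-D_{II}A_2(V)D_{II}=\Theta_{II}.$$
The diagonal of $\Theta$ is zero, so $D_{ii}D_{jj}=\sigma\{A_1(V)\}/\sigma\{A_2(V)\}$. The off-diagonal entry now gives the claim. ∎

*Proof of Lemma 2.* Let $V'=V\cup W$, and let $C_l$ consist of the rows in $V'$ of $\mathbf e-F_lY_l(V)$. On these rows, $Y_l(V')-Y_l(V)=(F_{l,V'V'})^{-1}C_l$. Since $C_l$ vanishes on $V$ and $A_l(V)=\mathbf e^\top Y_l(V)$,
$$A_l(V')-A_l(V)=C_l^\dagger(F_{l,V'V'})^{-1}C_l\succeq0. \tag{1}$$
Thus $f(V)=\operatorname{tr}A_1(V)+\operatorname{tr}A_2(V)$, which lies in $[0,4\kappa]$, satisfies
$$\kappa^{-1}\sum_{k\in W}s_k(V)^2\le f(V\cup W)-f(V)\le\kappa\sum_{k\in W}s_k(V)^2. \tag{2}$$

Define $G_d(V)=\max_{|W|\le d}\{f(V\cup W)-f(V)\}$. Put $d_0=K^L$ and $\gamma_\ell=G_{d_\ell}(V_\ell)/d_\ell$, so that $\gamma_0\le4\kappa K^{-L}$.

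At level $\ell$, the left inequality in (2) gives
$$z_t\le2\kappa\{f(V^{t+1})-f(V^t)\}+2d_\ell\eta^2.$$
The $K$ rounds add at most $Kd_\ell=d_{\ell-1}$ channels to $V_{\ell-1}$. Their increments of $f$ therefore sum to at most $Kd_\ell\gamma_{\ell-1}$, and
$$z_{t_*}\le d_\ell(2\kappa\gamma_{\ell-1}+2\eta^2).$$
Because $W^{t_*}$ contains the largest estimated scores at $V_\ell$, the right inequality in (2) gives $G_{d_\ell}(V_\ell)\le2\kappa(z_{t_*}+d_\ell\eta^2)$. Consequently,
$$\gamma_\ell\le4\kappa^2\gamma_{\ell-1}+6\kappa\eta^2,\qquad\text{so}\qquad \gamma_L\le4\kappa(4\kappa^2)^L(K^{-L}+\eta^2).$$
Since $d_L=1$, (2) yields $s_k(\hat V)^2\le\kappa\gamma_L$ for every $k$. By (1) and (2), $\|A_l(\hat V\cup W)-A_l(\hat V)\|\le\kappa^2\gamma_L|W|$. ∎

## B Facts about the block estimator

Let $\mathcal F_b$ be generated by both innovation sequences up to the end of block $b$. We suppress $l$.

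**Lemma 3.** *Under Assumption 2, the following hold for $T$ large.*

*(a) $\|\mathbb ES_1-F\|\le1/T$, and $\|u^\dagger S_1w\|_{L_q}\lesssim q^{2\alpha+1}$ for all unit vectors $u,w$ and all $q\ge2$.*

*(b) There are i.i.d. copies $S_b'$ of $S_1$, independent between the two series, such that $(S'_b)_{b>b_0}$ is independent of $\mathcal F_{b_0}$ for each $b_0$. With probability at least $1-(pT)^{-5}$, they satisfy $\max_b\|S_b-S_b'\|\le1/T$.*

*(c) Let $\hat F$ average $n'\ge\Lambda^{4\alpha+3}$ consecutive blocks after block $b_0$, and let $u,w$ be $\mathcal F_{b_0}$-measurable. For a constant $C_0\ge1$,*
$$\mathbb P\big\{|u^\dagger(\hat F-F)w|>C_0\sqrt{\Lambda/n'}\,\|u\|\|w\|\big\}\le2(pT)^{-5}.$$

*(d) For Hermitian $H,H'$ of rank at most two and bounded norm,*
$$\operatorname{Cov}(\operatorname{tr}HS_1,\operatorname{tr}H'S_1)=\tfrac52\operatorname{tr}(HFH'F)+O(1/B).$$

*Proof.* Put $\mathcal P_s=\mathbb E(\cdot\mid\epsilon_s,\epsilon_{s+1},\dots)-\mathbb E(\cdot\mid\epsilon_{s+1},\dots)$. Then $X_t=\sum_{k\ge0}\mathcal P_{t-k}X_t$, and Jensen's inequality gives $\|\mathcal P_{t-k}u^\top X_t\|_{L_q}\le\kappa q^\alpha\rho^k$ for real unit $u$. Let $X_t^{(h)}$ be $X_t$ with all innovations up to time $t-h$ replaced by independent copies. Summing over $k$ gives
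$$\|u^\top X_t\|_{L_q}\lesssim q^\alpha,\qquad\|u^\top(X_t-X_t^{(h)})\|_{L_q}\lesssim q^\alpha\rho^h. \tag{3}$$
As $X_h^{(h)}$ is independent of $X_0$, it follows that $\|\Gamma(h)\|\lesssim\rho^{|h|}$.

(a) In $\mathbb ES_1$, lag $h$ has weight $2(1-|h|/(2B))_+-(1-|h|/B)_+$. This equals one for $|h|\le B$, so the bias is $O(\rho^B)$. For fixed $k$, the terms $\mathcal P_{t-k}u^\top X_t$ are martingale differences in reversed time. Martingale differences satisfy $\|\sum\xi_t\|^2_{L_q}\le(q-1)\sum\|\xi_t\|_{L_q}^2$ (Rio, 2009). Applying this to real and imaginary parts and summing over $k$ gives $\|u^\dagger Z\|_{L_q}\lesssim q^{\alpha+1/2}$. The moment bound follows by Cauchy–Schwarz.

(b) Compute $S_b'$ after replacing all innovations preceding block $b$ by a fresh copy, using a different copy for each block. The discarded window and (3) give $\mathbb E\|S_b-S_b'\|\lesssim p\sqrt B\rho^B$. Since $B\ge\Lambda^2$, Markov's inequality and a union bound apply.

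(c) Condition on $\mathcal F_{b_0}$, normalize $u$ and $w$, and replace $S_b$ by $S'_b$. For centered i.i.d. variables, Rosenthal's inequality (Pinelis, 1994) states that
$$\Big\|\sum_{b\le n'}\xi_b\Big\|_{L_q}\lesssim\sqrt{qn'}\,\|\xi_1\|_{L_2}+q\,(n')^{1/q}\|\xi_1\|_{L_q}.$$
For $q=5\Lambda$, part (a) bounds the right side by $O(\sqrt{\Lambda n'}+\Lambda^{2\alpha+2})=O(\sqrt{\Lambda n'})$. Now apply Markov's inequality, and add the errors from (a) and (b).

(d) Geometric decay of $\Gamma$ gives $\mathbb EZZ^\dagger=F+O(1/B)$ and $\mathbb EZZ'^\dagger=O(1/B)$ in operator norm. Sums of $e^{-2\imath\omega t}$ over intervals are bounded by $1/\sin\omega$. Hence $\mathbb EZZ^\top$ and $\mathbb EZZ'^\top$ are also $O(1/B)$.

Next consider a fourth cumulant of unit projections at times $t_1\le\dots\le t_4$, and split the times at their largest gap. In the later variables, replace all innovations up to the start of the gap by independent copies. The cumulant becomes zero, so by (3) it was $O(\rho^{(t_4-t_1)/3})$. Fourth cumulants of unit projections of $Z,Z'$ and their conjugates are therefore $O(1/B)$.

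Up to $O(1/B)$, we may thus compute the covariance as if $Z,Z'$ were independent circular Normal vectors with covariance $F$. Then so are $Z_\pm=(Z\pm Z')/\sqrt2$, and $S_1=\frac32Z_+Z_+^\dagger-\frac12Z_-Z_-^\dagger$. The covariance equals $(\frac94+\frac14)\operatorname{tr}(HFH'F)$. ∎

## C Proofs of Theorems 1 and 2

*Proof of Theorem 1.*

**1. Parameters.** Every set passed to Solve has size at most $v=2+\sum_\ell(K-1)d_\ell=K^L+1$. Put $\delta=C_0\sqrt{\Lambda/n}$. For $T$ large, $N\ge\Lambda^{4\alpha+4}$. Hence $\log K\asymp\sqrt{\log N}$ and $n=N^{1-o(1)}\ge\Lambda^{4\alpha+3}$. Moreover, $v\le2N/(\Lambda^2K^4)$ and $\delta^2\lesssim\Lambda KLJ/N$. It follows that
$$\sqrt v\,\delta=o(1),\qquad\sqrt v\,\delta^2\lesssim\frac{LJ}{K\sqrt N}=o(N^{-1/2}),\qquad(1-\tau/\kappa)^J\le\delta. \tag{4}$$

For each edge, the argument below applies Lemma 3(c) to $O(pM)$ pairs of vectors. Each pair is determined before the batch to which it is applied. A union bound over these pairs and over all edges leaves a failure probability below $(pT)^{-1}$.

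**2. The subroutine.** Fix $l$, a call Solve$(V)$, and a column $e$ of $\mathbf e$. Let $y_t$ be the corresponding column after $t$ iterations, and let $y$ be that column of $Y_l(V)$. Let $E_t=\hat F_l^{\rm new}-F_l$ at iteration $t$. Put $\Phi=\Pi_V-\tau\Pi_VF_l\Pi_V$, so that $\|\Phi\|\le1-\tau/\kappa$ for $T$ large. Then
$$y_t=\Phi y_{t-1}+\tau e-\tau\Pi_VE_ty_{t-1}.$$
The pairs $(e_k,y_{t-1})$ give $\|\Pi_VE_ty_{t-1}\|\le\sqrt v\,\delta\|y_{t-1}\|$. By (4), $\|y_t\|\le\{1-\tau/(2\kappa)\}\|y_{t-1}\|+\tau$, and so $\|y_t\|\le2\kappa$.

Unrolling the recursion gives
$$y_J-y=-\Phi^Jy-\tau\sum_{t=1}^J\Phi^{J-t}\Pi_VE_ty_{t-1}.$$
For a vector $u$ determined before the call, the pairs $(\Pi_V\Phi^{J-t}u,\,y_{t-1})$ yield
$$|u^\dagger(y_J-y)|\le3\kappa^2\delta\|u\|. \tag{5}$$
In particular, the choices $u=e_k$ give $\|y_J-y\|\le3\kappa^2\sqrt v\,\delta$.

**3. Selection.** Apply (5) with $u=F_le_k$, and apply Lemma 3(c) to $(e_k,y_J)$ in the scoring batch. Each entry of $\mathbf e-F_lY_l(V)$ is then estimated within $5\kappa^3\delta$. A score is the norm of four such entries, so Lemma 2 holds with $\eta=10\kappa^3\delta$. Since $K^{-L}\le2^{L+4}K^4\Lambda^2/N$, the bound in that lemma is at most $\beta|W|$ for a suitable $C$.

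**4. The final estimate.** Suppress $l$, and write $Y=Y_l(\hat V)$. The matrices $\hat Y,\check Y$ are supported on $\hat V$, where $FY$ agrees with $\mathbf e$. Therefore
$$\hat Y^\dagger\mathbf e+\mathbf e^\top\check Y-\hat Y^\dagger\bar F\check Y-A(\hat V)=-\hat Y^\dagger(\bar F-F)\check Y-(\hat Y-Y)^\dagger F(\check Y-Y).$$
The columns of $F(\hat Y-Y)$ have norm $O(\sqrt v\,\delta)$ and are determined before the second call. By (5), the last term is $O(\sqrt v\,\delta^2)$.

Now apply Lemma 3(c) to $\bar F$ and all pairs of columns of $Y$, $\hat Y-Y$ and $\check Y-Y$. Replacing $\hat Y$ and $\check Y$ by $Y$ in the first term again costs $O(\sqrt v\,\delta^2)$. Taking Hermitian parts and using (4),
$$\hat A_l-A_l(\hat V)=-Y_l(\hat V)^\dagger(\bar F_l-F_l)Y_l(\hat V)+o(N^{-1/2}). \tag{6}$$
The leading term is $O(\sqrt{\Lambda/N})$ because $N_0\ge N/2$. ∎

*Proof of Theorem 2.* The maps $\phi$ and $\Psi$ have bounded first and second derivatives on the convex set of pairs with eigenvalues in $[1/(2\kappa),2\kappa]$. Write $A_l=A_l(\hat V)$. Lemma 1 for $\hat V\cup U$ and Theorem 1 give
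$$|\phi(A_1,A_2)-\Theta_{ij}|\lesssim m\beta.$$
Together with the bound on $\hat A_l-A_l$, this proves (i).

For (ii), put $\tilde Y_l=Y_l(\hat V)\operatorname{diag}(A_l)^{-1/2}$ and $H_l=\tilde Y_l^\dagger(\bar F_l-F_l)\tilde Y_l$. Note that $\tilde Y_l^\dagger F_l\tilde Y_l=P_l$. The second-order Taylor remainder of $\phi$ is $O(\Lambda/N)=o(N^{-1/2})$. Hence (6) gives
$$\hat\Theta_{ij}-\Theta_{ij}=\sigma(A_1)\sum_l(-1)^l\Big\{H_{l,12}-\frac{r_2}2\operatorname{tr}H_l\Big\}+o_{\mathbb P}(N^{-1/2}).$$
The expression in braces has real part $\operatorname{tr}(Q_1H_l)$ and imaginary part $\operatorname{tr}(Q_2H_l)$.

By Lemma 3(a,b), we may replace $S_{l,b}-F_l$ by $S'_{l,b}-\mathbb ES'_{l,b}$. Conditionally on $\mathcal F_{Mn}$, the leading term is then an average of $N_0$ centered i.i.d. vectors with uniformly bounded third moments. By Lemma 3(d) and the independence of the two series, their covariance is $\Psi(A_1,A_2)+O(1/B)$.

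This matrix is uniformly positive definite. Indeed, for $Q=t_1Q_1+t_2Q_2$,
$$\operatorname{tr}(QP_lQP_l)\ge\kappa^{-4}\|Q\|_F^2\ge\kappa^{-4}(t_1^2+t_2^2)/2.$$
The Berry–Esseen theorem, applied conditionally, and the Cramér–Wold device give the limit with $\Psi(A_1,A_2)$ in place of $\hat\Psi$. Finally, $\hat\Psi-\Psi(A_1,A_2)\to0$ in probability by Theorem 1. ∎

## D Proof of Theorem 3

The second series always has identity covariance. Under the null, so does the first, and $\Theta_{12}=0$.

First, give $X_{1,t}$ the precision matrix $\mathbf I+t(e_1e_2^\top+e_2e_1^\top)$ with $t=1/(4\sqrt T)$. Then $\Theta_{12}=2\pi t$. The Kullback–Leibler divergence from the null is $-\frac T2\log(1-t^2)\le1/16$.

Second, let $k=m-2$, $\gamma^2=\min\{k\log p/(12T),1/4\}$ and $u=(e_1+e_2)/\sqrt2$. Let $w$ equal $k^{-1/2}$ on a uniformly random $k$-subset of $\{3,\dots,p\}$ and zero elsewhere. Give $X_{1,t}$ the covariance $\Sigma_w=\mathbf I+\gamma(uw^\top+wu^\top)$. Assumption 1 holds, and $\Theta_{12}=\pi\gamma^2/(1-\gamma^2)$.

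Let $w'$ be an independent copy of $w$, and let $H$ be the overlap of their supports. The second moment of the mixture likelihood ratio is
$$\mathbb E\det\{\mathbf I-(\Sigma_w-\mathbf I)(\Sigma_{w'}-\mathbf I)\}^{-T/2}=\mathbb E(1-\gamma^2H/k)^{-T}\le\mathbb E\,p^{H/6}\le\exp\Big(\frac{k^2p^{1/6}}{p-2}\Big).$$
The last step bounds the hypergeometric moment generating function by the binomial one. The right side tends to one as $p\to\infty$.

In both constructions, the total variation distance from the null is at most $1/2$. Le Cam's two-point bound, applied to the larger of the two separations, proves the theorem. ∎

## E Proof of Theorem 4

Notation in this appendix is local, and constants may depend on $k$.

### E.1 A hidden link

Fix $\varepsilon'>0$ and an integer $k>1/\varepsilon'$. Let $n\to\infty$ with $q\ge n^{1+\varepsilon'}$. Let $P$ be the tridiagonal matrix of order $2k+2$ with $1/2$ on the diagonal and $1/8$ next to it. Its eigenvalues lie in $(1/4,3/4)$.

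For $G_1,G_2\in\mathbb R^{q\times k}$, define a precision matrix $\Xi=\Xi_G$ on vectors $\xi=(x_1,w_1,x_2,w_2)\in\mathbb R^{1+q+1+q}$ by
$$\xi^\top\Xi\xi=\|\xi\|^2+z^\top(P^{-1}-\mathbf I)z,\qquad z=(x_1,\ G_1^\top w_1,\ G_2^\top w_2,\ x_2).$$
The matrix $\Xi-\mathbf I$ is positive semidefinite of rank at most $2k+2$, and $\Xi\preceq13\,\mathbf I$ when $\|G_1\|,\|G_2\|\le2$. The $(x_1,x_2)$ block of $\Xi$ consists of the corner entries of $P^{-1}$. It is
$$\begin{pmatrix}a&h\\h&a\end{pmatrix},\qquad h=-\frac{8^{-(2k+1)}}{\det P},\qquad0<|h|\le\tfrac12,\quad a>1,$$
and does not depend on $G$.

Let $\gamma$ be the law of $G$ with i.i.d. $\mathcal N(0,1/q)$ entries. We use the prior proportional to $\det(\Xi_G)^{-n/2}\gamma(dG)$. The weight is at most one, and it is at least $13^{-(k+1)n}$ on the event $\{\|G_1\|,\|G_2\|\le2\}$. The complement of this event has $\gamma$-probability at most $2e^{-cq}$. Since $q/n\to\infty$, we have $\Xi\preceq13\,\mathbf I$ with prior probability tending to one.

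Given $G$, draw $n$ independent rows from $\mathcal N(0,\Xi^{-1})$. Let $Y_s=(\mathbf x_s,W_s)\in\mathbb R^{n\times(1+q)}$ be the data of group $s=1,2$.

**Lemma 4.** *Under the mixture over $G$, the total variation distance between $(Y_1,Y_2)$ and $(Y_1,OY_2)$ tends to zero, uniformly over orthogonal $n\times n$ matrices $O$.*

*Proof.*

**1. A typical event.** Put $E_s=(W_sW_s^\top/q)^{-1}-\mathbf I$ and $\eta=C\sqrt{n/q}$. Define
$$\mathcal G=\{\|\mathbf x_s\|^2\le2n,\ \|E_s\|\le\eta,\ s=1,2\}.$$
For every $G$, we have $\operatorname{Var}x_s\le1$ and $\operatorname{Cov}w_s=\mathbf I-N_s$, where $0\preceq N_s\preceq\mathbf I$ has rank at most $2k+2$. Thus $W_sW_s^\top$ has the law of $ZZ^\top-ZN_sZ^\top$ for a standard Normal $n\times q$ matrix $Z$. With probability tending to one, $\|ZZ^\top/q-\mathbf I\|=O(\sqrt{n/q})$ and $\|ZN_sZ^\top\|\le2n$. Hence $\mathbb P(\mathcal G)\to1$ for $C$ large.

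**2. The mixture density.** The prior weight cancels the normalizing constant of the likelihood. For fixed data and $G\sim\gamma$, the columns of $W_sG_s$ are independent $\mathcal N(0,(\mathbf I+E_s)^{-1})$ vectors. Stack these $2k$ columns as $\mathbf y$, and put $\mathbf z=(\mathbf x_1,\mathbf y,\mathbf x_2)$. Define
$$\mathcal P=P\otimes\mathbf I_n,\qquad\mathcal E=\operatorname{diag}(0,E_1,\dots,E_1,E_2,\dots,E_2,0),$$
with $k$ copies of each $E_s$. The mixture density $\mu$ is proportional to
$$\prod_s\big\{e^{-\|W_s\|_F^2/2}\det(\mathbf I+E_s)^{k/2}\big\}\int\exp\{-\tfrac12\mathbf z^\top(\mathcal P^{-1}+\mathcal E)\mathbf z\}\,d\mathbf y.$$
The integral is a constant times $\exp(\psi-\frac12\mathbf x^\top\mathcal C^{-1}\mathbf x)$, where $\mathbf x=(\mathbf x_1,\mathbf x_2)$ and
$$\psi(E_1,E_2)=-\tfrac12\log\det(\mathcal P^{-1}+\mathcal E)_{\mathbf{yy}},\qquad\mathcal C=\{(\mathcal P^{-1}+\mathcal E)^{-1}\}_{\mathbf{xx}}.$$

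**3. The quadratic form separates.** On $\mathcal G$,
$$(\mathcal P^{-1}+\mathcal E)^{-1}=\sum_{r\ge0}(-\mathcal P\mathcal E)^r\mathcal P.$$
Each block of the $r$th term is a sum over walks of $r+1$ steps, with pauses allowed, on a path with $2k+2$ vertices. For $r<2k$, no such walk joins the two ends, and a closed walk from either end stays in its own half. Therefore
$$\mathcal C=\operatorname{diag}\{\pi(E_1),\pi(E_2)\}+O(\eta^{2k})$$
in operator norm, for a fixed polynomial $\pi$ with $\pi(0)=1/2$. Since $n\eta^{2k}=O(n^{1-k\varepsilon'})\to0$, we obtain, uniformly on $\mathcal G$,
$$\mathbf x^\top\mathcal C^{-1}\mathbf x=\sum_s\mathbf x_s^\top\pi(E_s)^{-1}\mathbf x_s+o(1).$$
The sum is invariant under $Y_2\mapsto OY_2$.

**4. The determinant concentrates.** When $\|E_1\|,\|E_2\|\le\eta\le1/3$, we have $\mathcal P^{-1}+\mathcal E\succeq\mathbf I$. The derivative of $\psi$ with respect to $E_2$ in direction $H$ is then at most $\frac k2\sqrt n\,\|H\|_F$ in absolute value. It follows that $O\mapsto\psi(E_1,OE_2O^\top)$ is $k\eta\sqrt n$-Lipschitz in Frobenius norm.

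A $\lambda$-Lipschitz function of a Haar element of $SO(n)$ deviates from its mean by more than $t$ with probability at most $2e^{-cnt^2/\lambda^2}$ (Meckes, 2019, Chapter 5). Because $E_2$ commutes with a reflection, $OE_2O^\top$ has the same law under Haar measure on $O(n)$ as on $SO(n)$. Writing $\bar\psi$ for the Haar mean and using $\eta\to0$, we obtain, uniformly on $\mathcal G$,
$$\mathbb E_O\big|e^{\psi(E_1,OE_2O^\top)-\bar\psi}-1\big|=o(1). \tag{7}$$

**5. Conclusion.** By Steps 2 and 3, $\mu=\nu\exp\{\psi-\bar\psi+o(1)\}$ on $\mathcal G$, for a function $\nu$ that is invariant under $Y_2\mapsto OY_2$. The event $\mathcal G$ and Lebesgue measure are also invariant. Averaging over $O$ and using (7) gives
$$\int_{\mathcal G}|\mu-\nu|=o(1)\int_{\mathcal G}\nu.$$
With Step 1, this implies $\|\mu-\nu1_{\mathcal G}\|_{L^1}\to0$. The invariance of $\nu1_{\mathcal G}$ proves the lemma. ∎

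### E.2 Reduction to the two-sample problems

Take $n=6T$, $q=\lfloor(p-3)/2\rfloor$ and $\varepsilon'=\varepsilon/2$. Append one or two independent standard Normal channels to reach dimension $p$. Let $\mathsf D$ reverse the signs of $(x_2,w_2)$, and put $\Xi^+=\Xi$ and $\Xi^-=\mathsf D\Xi\mathsf D$.

Assign $3T$ rows to each session. Lemma 4 with $O=\operatorname{diag}(\pm\mathbf I_{3T},\pm\mathbf I_{3T})$ shows that the four mixtures with precision pairs $(\Xi^\pm,\Xi^\pm)$ are within $o(1)$ of each other in total variation.

Given a fixed $Q\succeq0$ of trace two, keep each row $\xi$ independently with probability $e^{-\xi^\top Q\xi/2}$. The retained rows are i.i.d. Normal with precision $\Xi^\pm+Q$. By Jensen's inequality, the acceptance probability is at least $e^{-1}>1/3$. Hence at least $T$ rows per session remain with probability tending to one, and we use the first $T$.

This operation cannot increase total variation, and we may use a different $Q$ in each session. We may also condition the prior on $\Xi\preceq13\,\mathbf I$, at a cost of $o(1)$. All resulting pairs then belong to $\mathcal W$. It remains to choose the matrices $Q$. In each case, the two channels involved are labeled 1 and 2.

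(i) Rotate $(x_1,x_2)$ so that $x=(x_1+x_2)/\sqrt2$ is a channel. Its diagonal entry in $\Xi^\pm$ is $a\pm h$. Let $x'$ be an appended channel. Add the quadratic form $(x+x')^2$ in the first session and $x^2+x'^2$ in the second. Starting from $(\Xi^+,\Xi^+)$ or from $(\Xi^-,\Xi^-)$, we obtain the same difference $\Omega_1-\Omega_2=2\pi(e_1e_2^\top+e_2e_1^\top)$. However,
$$R_{1,12}-R_{2,12}=\{2(a\pm h+1)\}^{-1/2},$$
and these two values differ by a positive constant.

(ii) Let $Q(t)$ be the matrix of the form $x_1^2+x_2^2+2tx_1x_2$. Add $Q(h)$ in the first session and $Q(-h)$ in the second. Starting from $(\Xi^+,\Xi^+)$, the $(x_1,x_2)$ entries in the two sessions are $(2h,0)$, which is a deletion. Starting from $(\Xi^-,\Xi^-)$, they are $(0,-2h)$, which is an insertion. In both cases, the nonzero partial coherence is $2|h|/(a+1)$.

(iii) Add $Q(h)$ in both sessions. Starting from $(\Xi^+,\Xi^+)$ gives $F_1=F_2$. Starting from $(\Xi^+,\Xi^-)$, the second precision matrix is
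$$\Xi^-+Q(h)=\mathsf D\{\Xi^++Q(-h)\}\mathsf D.$$
This is the deletion in (ii) followed by a reversal of polarities.

In each case the two mixtures are within $o(1)$ in total variation, so Le Cam's bound completes the proof. ∎
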